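# A Sharp Spectral Bound on the Stationary Voltages of Resistive Multi-Terminal HVDC Systems: (2/π) ln n + O(1) Eigenvalues Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The voltages of a multi-terminal high-voltage direct current (MTDC) system must stay close to their nominal value while the converters share the load. For a connected resistive grid with $n$ terminals and constant loads, Andreasson et al. bounded the stationary voltage error under distributed averaging control by $2I^{\max}\sum_{k=2}^n 1/\lambda_k$. Here $I^{\max}$ is the largest absolute net injected current, and the $\lambda_k$ are the Laplacian eigenvalues of the grid. We prove that the sum can be stopped after $2+\frac2\pi\ln n$ terms, with the same factor 2. For $n\ge5$, this number of terms is optimal to within 8, and no bound that is a nonincreasing function of the eigenvalues is smaller by more than a factor 12 at any spectrum. We also show that the published stability conditions for the controller are not sufficient, and give conditions that are.

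## 1. Introduction

High-voltage direct current lines carry bulk power over distances where alternating current is impractical. When several such lines form an MTDC system, the converters must regulate the voltage and share the load. Currents flow only between unequal voltages, so exact sharing leaves a voltage error. It is important to know how large this error can be.

Andreasson et al. (2013) proposed a distributed averaging controller which shares the current proportionally and restores the voltage of one terminal. Their main result, Theorem 3, states two sufficient conditions for stability, together with the bound

$$\lim_{t\to\infty}|V_i(t)-V^{\rm nom}|\le 2I^{\max}\sum_{k=2}^n\frac1{\lambda_k}.\tag{1}$$

Both reappear in Andreasson et al. (2014, Lemma 1 and Theorem 7). Later work has treated related controllers for DC microgrids (Tucci et al., 2016) and $\mathcal H_2$ performance in large grids (Andreasson et al., 2016).

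The voltage error is governed by the pseudoinverse of the grid Laplacian $\mathcal L_R$, which has also been studied for Markov chains. Two bounds in terms of eigenvalues are classical there. The trace bound of Seneta (1993) implies (1). Integrating the standard estimate $\|e^{-t\mathcal L_R}(e_i-e_j)\|_1\le\min(2,\sqrt{2n}\,e^{-\lambda_2t})$ gives the spectral gap bound

$$\lim_{t\to\infty}|V_i(t)-V^{\rm nom}|\le I^{\max}\,\frac{2+\ln (n/2)}{\lambda_2}.\tag{2}$$

Other estimates use more than the eigenvalues, such as graph expansion (Kelner and Maymounkov, 2009) or, for mixing times, hitting times (Hermon, 2019).

In this paper we show that, on every connected resistive grid, only the first $2+\frac2\pi\ln n$ terms of (1) are needed. This strictly improves (1) for all $n\ge4$, and can beat the better of (1) and (2) by a factor of order $\ln n$. For $n\ge5$, fewer than $\frac2\pi\ln n-6$ terms do not suffice. A companion bound replaces $\ln(n/2)$ in (2) by $\frac12\ln(n-1)$. These bounds hold whenever the closed loop is stable. The published conditions do not guarantee stability, so we also correct them.

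Sections 2 and 3 fix the notation and the model. Section 4 contains a counterexample to the published stability conditions, the main theorem, and its optimality. Section 5 gives two examples, and Section 6 concludes.

## 2. Notation

Graphs are undirected and connected, with $n\ge2$ vertices and positive edge weights. The all-ones vector is $\mathbf 1$, and $e_i$ is the $i$th unit vector. We write $A_s=(A+A^T)/2$ and $A_a=(A-A^T)/2$, and $A^+$ for the pseudoinverse. Inequalities between symmetric operators are in the semidefinite order. The Euclidean, spectral and $L^2$ norms are all written $\|\cdot\|$. The indicator of an interval $J$ is $\chi_J$, and $x\otimes x$ is the operator $v\mapsto\langle x,v\rangle x$. Stable means asymptotically stable.

Let $X\ge0$ have finite rank and eigenvalues $x_1\ge x_2\ge\cdots$, padded with zeros. For real $m,\theta\ge0$, put

$$\Sigma_X(m)=\sum_{k\le\lfloor m\rfloor}x_k+(m-\lfloor m\rfloor)x_{\lfloor m\rfloor+1},\qquad \operatorname{tr}(X-\theta)_+=\sum_k\max(x_k-\theta,0).$$

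If $0\le P\le I$ and $\operatorname{tr}P\le m$, then

$$\operatorname{tr}(PX)\le\Sigma_X(m)\le m\theta+\operatorname{tr}(X-\theta)_+.\tag{3}$$

The first inequality is Ky Fan's. It holds because the diagonal entries of $P$ in an eigenbasis of $X$ lie in $[0,1]$ and sum to at most $m$. The second follows from $x_k\le\theta+\max(x_k-\theta,0)$.

## 3. Model and problem setup

We use the model and the controller of Andreasson et al. (2013):

$$C\dot V=-\mathcal L_RV+I^{\rm inj}+u,\tag{4}$$

$$u=K^P(\hat V-V),\qquad \dot{\hat V}=K^V(V^{\rm nom}\mathbf 1-V)-\gamma\mathcal L_C(\hat V-V).\tag{5}$$

The vectors $V$, $I^{\rm inj}$ and $u$ contain the voltages, the constant injected currents and the controlled currents. The capacitances form $C=\operatorname{diag}(C_i)>0$; in that paper, $C$ denotes the inverse of this matrix. The gains are $K^P=\operatorname{diag}(K_i^P)>0$, $\gamma>0$ and $K^V=e_1e_1^T$. The Laplacian $\mathcal L_C$ describes the communication graph.

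The Laplacian $\mathcal L_R$ has the line conductances as weights, and eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We abbreviate

$$\Sigma(m)=\Sigma_{\mathcal L_R^+}(m).$$

Thus $\Sigma(m)$ is the sum of the first $m$ terms of $1/\lambda_2+1/\lambda_3+\cdots$, with the last term counted fractionally.

The closed loop has exactly one equilibrium. Indeed, summing the rows of $\dot{\hat V}=0$ gives $V_1=V^{\rm nom}$, and then $\hat V-V$ is a multiple of $\mathbf 1$. Summing the rows of $\dot V=0$ determines the multiple. The equilibrium is therefore given by

$$u^*=-\frac{\sum_iI_i^{\rm inj}}{\sum_iK_i^P}K^P\mathbf 1,\qquad \mathcal L_RV^*=I^{\rm inj}+u^*,\qquad V_1^*=V^{\rm nom}.$$

We put $I^{\max}=\|I^{\rm inj}+u^*\|_\infty$.

Define $F=(K^P)^{-1}$ and

$$M=FC,\qquad D=I+F\mathcal L_R+\gamma\mathcal L_CM,\qquad S=\gamma\mathcal L_CF\mathcal L_R+K^V.\tag{6}$$

In deviations from the equilibrium, (4) reads $\hat V-V=M\dot V+F\mathcal L_RV$. This is an invertible change of state from $(V,\hat V)$ to $(V,\dot V)$, and it turns (5) into $M\ddot V+D\dot V+SV=0$. Hence the closed-loop eigenvalues are the roots of $\det Q(s)$, where $Q(s)=s^2M+sD+S$. Since the equilibrium is unique, $S$ is nonsingular.

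The analysis has two objectives.

**Objective 1.** Find conditions which guarantee convergence to the equilibrium.

**Objective 2.** Bound $|V_i^*-V^{\rm nom}|$ as tightly as possible in terms of $I^{\max}$ and $\lambda_2,\dots,\lambda_n$.

## 4. MTDC control

### 4.1 The published stability conditions

In our notation, Theorem 3 of Andreasson et al. (2013) asserts stability if

$$1+\lambda_{\min}\big((F\mathcal L_R)_s\big)+\gamma\lambda_{\min}\big((\mathcal L_CM)_s\big)>0,\tag{7}$$

$$(\mathcal L_CF\mathcal L_R)_s\ge0.\tag{8}$$

The argument tests $Q(s)$ on real vectors, whereas its null vectors are complex in general. This gap cannot be closed.

**Theorem 1.** *There is a system (4)–(5) with 24 terminals which satisfies (7) and (8) and has an eigenvalue with positive real part.*

**Proof.** Name the terminals $a_1^\pm,\dots,a_{10}^\pm,b^\pm,c^\pm$. Any of them may be terminal 1. Let $L$ be the Laplacian with edges $b^+b^-$ and $b^\pm c^\pm$ of weight 1, and edges $b^\pm a_l^\pm$ of weight $1/10$. Let $\mathcal L_C$ be obtained from $L$ by exchanging $b^+$ and $b^-$.

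Let $F$ equal $140$, $1$, $2$ at the terminals of type $a$, $b$, $c$, respectively. Let the diagonal matrix $M_0$ equal $0$, $0$, $4$ there. For $\varepsilon>0$, set

$$\mathcal L_R=\varepsilon L,\qquad\gamma=\varepsilon^{-2},\qquad M=\varepsilon^2(M_0+\varepsilon I).$$

This defines positive gains and capacitances.

As $\varepsilon\to0$, the left side of (7) tends to $\lambda_{\min}(I+(\mathcal L_CM_0)_s)$. This is positive, because

$$x^T(I+\mathcal L_CM_0)x=\sum_{l,\pm}x(a_l^\pm)^2+\sum_\pm\Big[\big(x(b^\mp)-2x(c^\pm)\big)^2+x(c^\pm)^2\Big].$$

So (7) holds for small $\varepsilon$.

To check (8), let $U$ be the space of vectors with values $\pm x_a,\pm x_b,\pm x_c$ at $a_l^\pm,b^\pm,c^\pm$. The symmetric matrices $L,\mathcal L_C,F,M_0$ leave $U$ invariant, and hence also $U^\perp$. On $U^\perp$ we have $Lx=\mathcal L_Cx$, so $x^T\mathcal L_CFLx\ge0$. On $U$, in the coordinates $(x_a,x_b,x_c)$,

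$$L=\begin{bmatrix}0.1&-0.1&0\\-1&4&-1\\0&-1&1\end{bmatrix},\qquad \mathcal L_C=\begin{bmatrix}0.1&0.1&0\\1&4&1\\0&1&1\end{bmatrix}.$$

Summing over all 24 terminals gives, for $x\in U$,

$$\begin{aligned}\tfrac12x^T\mathcal L_CFLx&=14(x_a^2-x_b^2)+16x_b^2-(x_a+x_c)^2+2(x_c^2-x_b^2)\\&=12x_a^2+(x_a-x_c)^2\ge0.\end{aligned}$$

So (8) holds.

Finally, $\varepsilon Q(z/\varepsilon)$ converges coefficientwise to $Q_0(z)=z(I+\mathcal L_CM_0)+\mathcal L_CFL$ as $\varepsilon\to0$. The restriction of $Q_0(z)$ to $U$ has determinant

$$\begin{vmatrix}z+1.3&-1&-0.1\\10&z&4z-2\\-1&2&5z+1\end{vmatrix}=5z^3-0.5z^2+48.8z+11.2 .$$

The roots sum to $0.1$, so one of them has positive real part. The polynomial $\det Q_0$ is not identically zero, since $I+\mathcal L_CM_0$ is invertible. By Hurwitz's theorem on the convergence of zeros, $\det Q$ has a root with positive real part for all small $\varepsilon$. ∎

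### 4.2 Stability and voltage bounds

The main result meets both objectives.

**Theorem 2.** *Consider the system (4)–(5), with $M,D,S$ as in (6). The closed loop is stable if $D_s>0$ and*

$$\lambda_{\min}(S_s)>\omega_0\|D_a\|+\omega_0^2\|M\|,\qquad\text{where }\omega_0=\frac{\|S_a\|}{\lambda_{\min}(D_s)}.\tag{9}$$

*Whenever the closed loop is stable, whether or not (9) holds, $u(t)\to u^*$, $V_1(t)\to V^{\rm nom}$, and for every $i$,*

$$\lim_{t\to\infty}|V_i(t)-V^{\rm nom}|\le2I^{\max}\,\Sigma\Big(2+\frac2\pi\ln n\Big).\tag{10}$$

*Moreover, for every $w>0$, with $\rho=\frac2\pi\arctan w$,*

$$\lim_{t\to\infty}|V_i(t)-V^{\rm nom}|\le I^{\max}\Big[\frac1{\lambda_2}+\frac1\rho\,\Sigma\Big(\rho+\frac w\pi\ln(n-1)\Big)\Big].\tag{11}$$

**Remark 1.** Since $2+\frac2\pi\ln n<n-1$ for $n\ge4$, the coefficient in (10) is then strictly smaller than that in (1). For even $n\ge4$, the proof gives (10) with $\ln(n/2-1)$ in place of $\ln n$. As $w\to0$, the right side of (11) tends to $I^{\max}(2+\frac12\ln(n-1))/\lambda_2$, which improves (2) for every $n\ge3$.

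**Remark 2.** Suppose that $\mathcal L_CF\mathcal L_R$ is symmetric, as it is when $\mathcal L_C$ is a multiple of $\mathcal L_R$. Then $\omega_0=0$. Condition (7) gives $D_s>0$, and (8) gives $S>0$ because $S$ is nonsingular. So Theorem 2 confirms the published stability claim in this case.

It also gives a tuning with no restriction on the resistances. If $\mathcal L_C=\mathcal L_R$ and $K_i^P=k(1+\gamma C_i)$ for some $k>0$, then $D_s=I+\mathcal L_R/k>0$ and $S>0$, so the loop is stable on every grid.

The proof of the voltage bounds rests on two lemmas. A *chain* is a grid whose lines join terminals $p$ and $p+1$, with resistances $r_p>0$, for $p=1,\dots,n-1$. The first lemma shows that chains are the worst case. Cutting a network along the level sets of a function is a known device; see Friedlander (2005) and Kelner and Maymounkov (2009).

**Lemma 1.** *Let $V_1>\dots>V_n$, and put $J_p=\sum_{a\le p}(\mathcal L_RV)_a$ for $1\le p<n$. Then $J_p>0$, and the chain with $r_p=(V_p-V_{p+1})/J_p$ has a Laplacian $\mathcal L_r\ge\mathcal L_R$.*

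**Proof.** Let $g_{ab}\ge0$ be the conductances. Then $J_p=\sum_{a\le p<b}g_{ab}(V_a-V_b)$, which is positive by connectivity. For $a<b$, the Cauchy–Schwarz inequality gives

$$(x_a-x_b)^2\le(V_a-V_b)\sum_{p=a}^{b-1}\frac{(x_p-x_{p+1})^2}{V_p-V_{p+1}}.$$

Multiplying by $g_{ab}$ and summing yields $x^T\mathcal L_RV$-independent left side $x^T\mathcal L_Rx$ and right side $\sum_p(x_p-x_{p+1})^2/r_p=x^T\mathcal L_rx$. ∎

The second lemma concerns the vectors from which $\mathcal L_r^+$ is built. Let $H>1$ with $2H$ an integer, and let $N$ be the largest integer strictly below $H$. For $p=1,\dots,N$, define

$$\phi_p=\chi_{(0,p)}-\frac pH\chi_{(0,H)},\qquad t_p=\frac12\ln\frac p{H-p},\qquad T_H=t_N-t_1.$$

Then $T_H=\ln(H-1)$ if $H$ is an integer, and $T_H=\frac12\ln((H-1)(2H-1))$ otherwise. In both cases, $\ln(H-1)\le T_H\le\ln(2H)$.

**Lemma 2.** *For $w\ge0$, write $\rho=\frac2\pi\arctan w$ and $\theta=2/(1+w^2)$.*

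*(a) There is an operator $0\le P\le I$, with range in the span of the $\phi_p$, such that $\langle\phi_p,P\phi_p\rangle=\rho\|\phi_p\|^2$ for all $p$, and $\operatorname{tr}P\le\rho+wT_H/\pi$.*

*(b) If $H>2$, there are $r_p>0$, independent of $w$, such that $G=\sum_pr_p\,\phi_p\otimes\phi_p$ satisfies*

$$\operatorname{tr}G=T_H,\qquad \operatorname{tr}(G-\theta)_+\le T_H\Big(\rho-\frac{w\theta}\pi\Big)+\frac52 .$$

The proof combines three classical ideas. The map $p\mapsto t_p$ is the time change from a normalized Brownian bridge to an Ornstein–Uhlenbeck process (Anderson and Darling, 1952). Part (a) uses the trace of a time- and band-limiting operator, as in Landau (1967). Part (b) uses the Fourier argument of Li and Yau (1983).

**Proof.** For $p\le p'$ we have $\langle\phi_p,\phi_{p'}\rangle=p(H-p')/H$. Hence the unit vectors $\phi_p/\|\phi_p\|$ have inner products $e^{-|t_p-t_{p'}|}$. The functions

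$$\zeta_t(x)=\sqrt2\,e^{x-t}\chi_{(-\infty,t)}(x)\in L^2(\mathbb R)$$

satisfy $\langle\zeta_t,\zeta_{t'}\rangle=e^{-|t-t'|}$. By an isometry of the spans, we may therefore replace $\phi_p/\|\phi_p\|$ by $\zeta_{t_p}$.

With the unitary Fourier transform, $|\hat\zeta_t(\xi)|^2=1/(\pi(1+\xi^2))$. If $f_1,f_2,\dots$ are orthonormal and supported in $[t_1,t_N]$, Bessel's inequality gives

$$\sum_k|\hat f_k(\xi)|^2\le\frac{T_H}{2\pi}\quad\text{for all }\xi.\tag{12}$$

(a) Let $\Pi$ be the orthogonal projection onto the frequencies $|\xi|\le w$, and let $P$ be its compression to the span of the $\zeta_{t_p}$. Then

$$\langle\zeta_{t_p},P\zeta_{t_p}\rangle=\int_{-w}^w\frac{d\xi}{\pi(1+\xi^2)}=\rho.$$

Each $\zeta_{t_p}-e^{t_1-t_p}\zeta_{t_1}$ is supported in $[t_1,t_N]$. So the span has an orthonormal basis consisting of $\zeta_{t_1}$ and of functions supported in $[t_1,t_N]$. The first contributes $\rho$ to $\operatorname{tr}P$. By (12), the others contribute at most $wT_H/\pi$ in total.

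(b) Let $a_p>0$ be the length of the set of $t\in[t_1,t_N]$ for which $t_p$ is the nearest of $t_1,\dots,t_N$. Put $r_p=a_p/\|\phi_p\|^2$. Then $G=\sum_pa_p\,\zeta_{t_p}\otimes\zeta_{t_p}$ has trace $T_H$.

Let $v_1,\dots,v_d$ be orthonormal eigenvectors for the eigenvalues of $G$ above $\theta$, and let $E$ project onto their span. Then

$$\operatorname{tr}(G-\theta)_+=\sum_pa_p\|E\zeta_{t_p}\|^2-\theta d.$$

We first compare this sum with an integral. For $t\ne t'$, the operator $\zeta_t\otimes\zeta_t-\zeta_{t'}\otimes\zeta_{t'}$ has the nonzero eigenvalues $\pm(1-e^{-2|t-t'|})^{1/2}$. Hence $\big|\|E\zeta_t\|^2-\|E\zeta_{t'}\|^2\big|\le\sqrt{2|t-t'|}$. Integration gives

$$\sum_pa_p\|E\zeta_{t_p}\|^2\le\int_{t_1}^{t_N}\|E\zeta_t\|^2dt+\frac23\sum_{p<N}(t_{p+1}-t_p)^{3/2}.$$

We have $t_{p+1}-t_p\le\frac12\big(\frac1p+\frac1{H-p-1}\big)$. By convexity, the last term is therefore at most

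$$\frac13\sum_{k\ge1}\Big(k^{-3/2}+(k-\tfrac12)^{-3/2}\Big)=\frac{2\sqrt2}3\sum_{k\ge1}k^{-3/2}<\frac52 .$$

To bound the integral, choose orthonormal $f_1,\dots,f_d\in L^2(t_1,t_N)$ whose span contains the functions $g_l(t)=\langle v_l,\zeta_t\rangle$, and extend them by zero. Since $\langle g_l,f_k\rangle=\langle v_l,f_k*\zeta_0\rangle$,

$$\int_{t_1}^{t_N}\|E\zeta_t\|^2dt=\sum_{k,l}\langle g_l,f_k\rangle^2\le\sum_k\|f_k*\zeta_0\|^2=\int_{\mathbb R}\frac2{1+\xi^2}\sum_k|\hat f_k(\xi)|^2d\xi .$$

The function $\sum_k|\hat f_k|^2$ has integral $d$ and satisfies (12). Also, $2/(1+\xi^2)\le\theta$ for $|\xi|\ge w$. The right side is thus at most

$$\theta d+\frac{T_H}{2\pi}\int_{-w}^w\Big(\frac2{1+\xi^2}-\theta\Big)d\xi=\theta d+T_H\Big(\rho-\frac{w\theta}\pi\Big).$$

Combining these estimates proves (b). ∎

**Proof of Theorem 2.** *Stability.* We use complex Rayleigh quotients, in the manner of Metelitsyn's criterion for mechanical systems. For $\tau\in[0,1]$, let

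$$Q^\tau(s)=s^2M+s(D_s+\tau D_a)+S_s+\tau S_a.$$

The leading coefficient of $\det Q^\tau$ is $\det M\neq0$, so its roots depend continuously on $\tau$. If $Q^\tau(s)x=0$ for a complex unit vector $x$, then

$$0=x^*Q^\tau(s)x=a_2s^2+(a_1+\mathrm i\tau b_1)s+a_0+\mathrm i\tau b_0,$$

where the real numbers $a_j,b_j$ satisfy

$$0<a_2\le\|M\|,\quad a_1\ge\lambda_{\min}(D_s),\quad a_0\ge\lambda_{\min}(S_s),\quad|b_1|\le\|D_a\|,\quad|b_0|\le\|S_a\|.$$

For $\tau=0$ all coefficients are positive, so $\operatorname{Re}s<0$. Suppose that $s=\mathrm i\omega$ is a root for some $\tau$. The imaginary part of the equation gives $|\omega|\le\omega_0$. The real part gives $a_0=a_2\omega^2+\tau b_1\omega$, contradicting (9). No root reaches the imaginary axis, so the loop is stable.

A stable loop converges to the equilibrium of Section 3. It remains to bound $V^*$.

*Chains.* Consider a chain with resistances $r_p$, and let $z_p=e_1+\dots+e_p-\frac pn\mathbf 1$. We have $z_p\perp\mathbf 1$, and $(e_{p'}-e_{p'+1})^Tz_p$ equals 1 if $p'=p$ and 0 otherwise. Hence

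$$X:=\mathcal L_r^+=\sum_pr_p\,z_p\otimes z_p .$$

Identify $\mathbb R^n$ with the functions in $L^2(0,n)$ that are constant on each interval $(k-1,k)$. Then $z_p$ is the function $\phi_p$ for $H=n$. Put

$$h=\frac n2,\qquad q_p=\min(p,n-p),\qquad\psi=\frac{\chi_{(0,h)}-\chi_{(h,n)}}{\sqrt n},\qquad y_p=z_p-\langle z_p,\psi\rangle\psi .$$

Direct computation gives $\|\psi\|=1$, $\langle z_p,\psi\rangle=q_p/\sqrt n$ and $\|z_p\|^2=q_p-q_p^2/n$. Therefore

$$q_p=\langle z_p,\psi\rangle^2+\|z_p\|^2=2\langle z_p,\psi\rangle^2+\|y_p\|^2.\tag{13}$$

For $p<h$, the function $y_p$ equals $\phi_p$ for $H=h$, and $y_{n-p}(x)=-y_p(n-x)$. If $n$ is even, $y_h=0$. With $\beta=\langle\psi,X\psi\rangle$ and $Y=\sum_pr_p\,y_p\otimes y_p$, equation (13) gives

$$\Delta:=\sum_pr_pq_p=\beta+\operatorname{tr}X=2\beta+\operatorname{tr}Y.\tag{14}$$

Apply Lemma 2(a), with $H=h$ and $w=1$, to the families $(y_p)_{p<h}$ and $(y_p)_{p>h}$. Call the resulting operators $P_-$ and $P_+$; for $n=2$, take both to be zero. Their ranges are orthogonal to each other and to $\psi$. Thus $P=\psi\otimes\psi+P_-+P_+$ satisfies

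$$0\le P\le I,\qquad \operatorname{tr}P\le 2+\frac2\pi\ln n.$$

By (13), $\langle z_p,Pz_p\rangle=\langle z_p,\psi\rangle^2+\frac12\|y_p\|^2=q_p/2$. So (3) gives

$$\Delta=2\operatorname{tr}(PX)\le2\Sigma_X\Big(2+\frac2\pi\ln n\Big).\tag{15}$$

Next, take $P$ from Lemma 2(a) with $H=n$ and any $w>0$. Then $\operatorname{tr}(PX)=\rho\operatorname{tr}X$. By (14) and (3),

$$\Delta\le\Sigma_X(1)+\frac1\rho\Sigma_X\Big(\rho+\frac w\pi\ln(n-1)\Big).\tag{16}$$

*General grids.* Let $B$ be the coefficient of $I^{\max}$ in (10) or in (11). We claim that

$$\max_iV_i-\min_iV_i\le B\|\mathcal L_RV\|_\infty\quad\text{for all }V\in\mathbb R^n.\tag{17}$$

By continuity and relabelling, we may assume $V_1>\dots>V_n$. Take the chain of Lemma 1. The entries of $\mathcal L_RV$ sum to zero, so $J_p\le q_p\|\mathcal L_RV\|_\infty$. Hence

$$V_1-V_n=\sum_pr_pJ_p\le\Delta\,\|\mathcal L_RV\|_\infty .$$

Since $\mathcal L_r\ge\mathcal L_R$, the min–max principle gives $\Sigma_X(m)\le\Sigma(m)$ for every $m$. Now (15) and (16) give $\Delta\le B$, which proves (17). Taking $V=V^*$, for which $V_1^*=V^{\rm nom}$, yields (10) and (11). ∎

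### 4.3 Optimality of the voltage bounds

For a given grid, let $\Gamma$ be the smallest constant such that $\max_i|V_i^*-V^{\rm nom}|\le\Gamma I^{\max}$ for all injected currents. By Remark 2, every grid admits a stable tuning, so this error does occur in closed loop.

**Theorem 3.** *Let $n\ge5$.*

*(a) If $\Gamma\le2\Sigma(m)$ for every grid with $n$ terminals, then $m>\frac2\pi\ln n-6$. For even $n$, the factor 2 cannot be lowered for any $m$.*

*(b) There is a sequence of chains, one for each $n$, such that for every fixed $w>0$ the coefficient of $I^{\max}$ in (11) is $(1+o(1))\Gamma$ as $n\to\infty$.*

*(c) Let $0<\mu_2\le\dots\le\mu_n$, and let $B(\mu)$ be the coefficient of $I^{\max}$ in (10) with $\mu_k$ in place of $\lambda_k$. There is a chain with $\lambda_k\ge\mu_k$ for all $k\geq 2$ and $\Gamma\ge B(\mu)/12$.*

**Remark 3.** Suppose that $\Gamma\le f(\lambda_2,\dots,\lambda_n)$ for all grids with $n$ terminals, where $f$ is nonincreasing in each argument, as in (1) and (2). Part (c) gives $f(\mu)\ge B(\mu)/12$ for every $\mu$.

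**Proof.** In a chain, inject $+1$ at the first $\lfloor n/2\rfloor$ terminals, $-1$ at the last $\lfloor n/2\rfloor$, and $0$ at the middle terminal if there is one. Then $u^*=0$, $I^{\max}=1$, and line $p$ carries the current $q_p$. Hence $\Gamma\ge V_1^*-V_n^*=\Delta$.

(a) For $p<h$, take $r_p=r_{n-p}$ from Lemma 2(b) with $H=h$. If $n$ is even, take any $r_h>0$. Then $Y$ is an orthogonal sum of two copies of $G$, and (14) gives $\Delta=2\beta+2T_h$.

The operator $Y$ is the compression of $X$ to $\psi^\perp$, so its ordered eigenvalues are at most those of $X$. Thus $\operatorname{tr}X-\Sigma_X(m)\ge\operatorname{tr}Y-\Sigma_Y(m)$. We also have $\operatorname{tr}X=\beta+\operatorname{tr}Y$. Using (3) and Lemma 2(b) with $w=\theta=1$,

$$\Sigma_X(m)\le\beta+\Sigma_Y(m)\le\beta+m+T_h-\frac2\pi T_h+5 .$$

The inequality $\Delta\le2\Sigma_X(m)$ therefore forces

$$m\ge\frac2\pi T_h-5\ge\frac2\pi\ln\frac n4-5>\frac2\pi\ln n-6 .$$

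For even $n$, let $r_h\to\infty$. Then $\beta\to\infty$ while $Y$ is fixed, so $\Delta/\operatorname{tr}X\to2$. Since $\Sigma_X(m)\le\operatorname{tr}X$, the factor 2 is needed.

(b) Take $r_p$ from Lemma 2(b) with $H=n$. Then $X=G$ and $\Gamma\ge\Delta\ge T_n=\ln(n-1)$. The case $w=0$ of the lemma and (3) give $1/\lambda_2\le9/2$. For $w>0$ they give

$$\Sigma\Big(\rho+\frac w\pi T_n\Big)\le\rho(T_n+\theta)+\frac52 .$$

The coefficient in (11) thus lies between $\Gamma$ and $\Gamma+13/2+5/(2\rho)$. Since $\Gamma\to\infty$, the claim follows.

(c) Let $d=\lceil\log_4n\rceil\ge2$, and let $p_j=4^{j-1}<n$ for $j=1,\dots,d$. For $H=n$ we have $t_{p_{j+1}}-t_{p_j}\ge\ln2$. So the Gram matrix $W$ of the unit vectors $z_{p_j}/\|z_{p_j}\|$ has entries $0<W_{jl}\le2^{-|j-l|}$, and $W<3I$.

Put $\Lambda=\operatorname{diag}(1/(3\mu_{j+1}))_{j=1}^d$ and $r_{p_j}=\Lambda_{jj}/\|z_{p_j}\|^2$. Give all other lines the resistance $\varepsilon$. At $\varepsilon=0$, the nonzero eigenvalues of $X=\sum_p r_p\,z_p\otimes z_p$ are those of $\Lambda^{1/2}W\Lambda^{1/2}<3\Lambda$. Hence the $j$th largest eigenvalue of $X$ is strictly below $1/\mu_{j+1}$ for every $j\le n-1$. This persists for small $\varepsilon>0$, so $\lambda_k\ge\mu_k$ for all $k\ge2$. Moreover,

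$$\Gamma\ge\Delta\ge\operatorname{tr}X\ge\frac13\sum_{j=1}^d\frac1{\mu_{j+1}}.$$

Since $2/\pi<1/\ln4$, we have $2+\frac2\pi\ln n\le2+d\le2d$. Therefore $B(\mu)\le4\sum_{j=1}^d1/\mu_{j+1}\le12\Gamma$. ∎

## 5. Examples

Consider first the four-terminal system of Andreasson et al. (2013), with $R_{12}=R_{34}=15.4$ mΩ and $R_{13}=R_{24}=1.5$ mΩ. The reciprocal eigenvalues are $7.7$, $0.75$ and about $0.683$ mΩ. The coefficient of $I^{\max}$ in (1) is about $18.27$ mΩ. By Remark 1, two eigenvalues suffice for $n=4$, which gives $16.9$ mΩ. The injection $(1,-1,1,-1)$ shows that $\Gamma\ge15.4$ mΩ, so there is little to gain in this small system.

The gain can be unbounded as the grid grows. Let $n\ge4$ be even, and split the terminals into two equal areas. Join each pair within an area by the conductance $(2\ln n-1)/n$, and each pair in different areas by $1/n$. Then $\lambda_2=1$ and $\lambda_3=\dots=\lambda_n=\ln n$. Opposite injections in the two areas show that $\Gamma\ge2$. The three upper bounds are as follows.

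| Bound | Coefficient of $I^{\max}$ |
|---|---|
| Full sum (1) | $2+2(n-2)/\ln n$ |
| Spectral gap (2) | $2+\ln(n/2)$ |
| Truncated sum (10) | $2+4/\pi+2/\ln n$ |

Only the last stays bounded as $n\to\infty$.

## 6. Discussion and Conclusions

We have shown that the stationary voltage error of a connected resistive MTDC system is bounded by a sum over its $2+\frac2\pi\ln n$ smallest nonzero Laplacian eigenvalues. For the factor 2, this number is optimal up to an additive constant. We have also disproved the published stability conditions and replaced them. The new conditions are sufficient, and we do not claim that they are necessary.

Inequality (17) does not involve the controller, so it applies to any stationary state of a resistive network. Applied to $V=\mathcal L_R^+f$ with $\|f\|_\infty\le1$, it gives

$$\max_{i,j}\|\mathcal L_R^+(e_i-e_j)\|_1\le4\,\Sigma\Big(2+\frac2\pi\ln n\Big).$$

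By Aldous (1982), the total variation mixing time of the Markov chain with generator $-\mathcal L_R$ is at most a universal constant times the left side. The truncated sum therefore also bounds the mixing time of every finite irreducible symmetric continuous-time chain, up to a universal constant. Transient voltages and communication delays are not treated here.
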